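# Age of Confirmed Gossip on Generalized Rings and Regular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source updates $n$ nodes at equal rates, and the nodes spread the updates by Poisson push gossip. We study the version age when a node adopts a version from its peers only after $k$ distinct neighbors have reported that version or a newer one, where $k\ge2$ is fixed. For cumulative updates, this rule protects each node from $k-1$ lying neighbors. On the generalized ring, where each node gossips with $f\ge k$ nodes on either side, we determine the age up to constant factors for every $f$. The age is not monotone in $f$. For $k=2$, it falls from $\Theta(n^{2/3})$ to $\Theta(n^{2/7})$ at $f=\Theta(n^{4/7})$, and then rises to $\Theta(n^{1/3})$ in the fully-connected network. We also determine, up to constant factors, the least age of a $d$-regular network for every even $d\ge200k$. For $k=2$, the minimum over $d$ is $\Theta(n^{1/4})$, and the ring with $f=n^\alpha$, $4/7<\alpha<1$, is order-optimal among regular networks of its degree. Finally, if $d=\omega(n^{k/(2k-1)}\log n)$, all $d$-regular networks have the same age up to a factor $1+o(1)$, and we find the leading constant.

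## I. Introduction

Sensor fields, vehicle fleets and replicated databases rely on local copies of information that keeps changing. The staleness of a copy can be measured in time, by the age of information [1], or in missed updates, by the version age [2]. When the source cannot serve every node often, the nodes can keep each other fresh by gossiping.

A central question is how the version age depends on connectivity. [2] shows that it is $\Theta(\log n)$ in a fully-connected network, and [3] shows that it is $O(\sqrt n)$ in a ring. [4] connects these extremes through the generalized ring, in which a node has $f$ neighbors on each side, and obtains the bound $O(\log f+\sqrt{n/f})$. By comparison with the grid, it also argues that a few distant links are worth more than many local ones. [5] treats grids and hypercubes, [6] relates the age in bounded-degree networks to the growth of balls, and [7] treats rings with non-Poisson updates.

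In all of these works, a node believes the first neighbor that claims to have something newer. [8] shows how fragile this is: one node that falsifies timestamps can make the age in a fully-connected network linear in $n$. A classical defense, which needs no signatures, is to wait until $k$ distinct neighbors vouch for an update. [9] and [10] analyze this defense for a single update. [11] studies version age with a different threshold, where a node collects several keys of one update in order to decode it. [12] observes that long links can fail to help a threshold contagion that starts from an adjacent group.

In this work, we determine the tradeoff between connectivity and freshness under $k$-fold confirmation, for fixed $k\ge2$. Theorem 1 gives the order of the age on every generalized ring with $f\ge k$. Theorem 2 gives the least order over all regular networks of each even degree $d\ge200k$. Theorem 3 gives an upper bound for all regular networks, and their exact asymptotics at large degree. Both lessons of [4] are reversed. More neighbors can make the ring polynomially staler, and over a wide range of degrees no regular network beats dense local links by more than a constant factor. The reason is that fresh information must be concentrated somewhere before it can spread. With a short range, $k$ fresh nodes seldom share a neighborhood. With a long range, their transmissions seldom reach the same node.

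We reduce the age to a bootstrap percolation process with random delays. The proofs are self-contained, but use several ideas from that area. The search for a witness of intermediate size is from [13], and the balance between nucleation and growth follows [14]. The exponent of the fully-connected network can be anticipated from the random graph threshold in [15]. Our logarithmic corrections have the same origin as those for small contagious sets in [16].

## II. System Model

The source generates versions as a rate $\lambda_e$ Poisson process $N_0(t)$. It sends its current version to each of the $n$ nodes at rate $\lambda/n$. The nodes form an undirected $d$-regular graph with $d\ge k$, and each node sends its version to each neighbor at rate $\lambda/d$. All transmissions follow independent Poisson processes. In the generalized ring, the neighbors of a node are the $f$ nearest nodes on each side, so $d=2f$. We assume $k\le f\le (n-1)/2$.

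Let $Y_{ij}(t)$ be the version in the latest transmission from $i$ to $j$, where $i=0$ denotes the source. Initially, all of these are $0$. The version at node $j$ is
$$
N_j(t)=\max\big\{Y_{0j}(t),\ \text{the $k$th largest of } Y_{ij}(t),\ i\ne0\big\}. \tag{1}
$$
For $k=1$, this is the model of [2], [4]. The version age of node $j$ is $v_j=\lim_{t\to\infty}\mathbb E[N_0(t)-N_j(t)]$. All nodes are honest until Remark 1.

We fix $k\ge2$ and set $\lambda_e=\lambda=1$. For other rates, every age is multiplied by $\lambda_e/\lambda$. Unless stated otherwise, the constants in $O(\cdot)$, $\Theta(\cdot)$, $\lesssim$ and $\gtrsim$ depend only on $k$. Logarithms are natural. We define
$$
\beta=\frac{k-1}{k},\qquad T=n^{\frac{k-1}{2k-1}},\qquad f_*=n^{\frac{k^2}{2k^2-1}},\qquad
\Psi(d,g)=\min\left\{\Big(\frac{d}{\log(e+d/g)}\Big)^{\beta},\ T\right\}.
$$
Note that $(n/T)^\beta=T$.

## III. Version Age of a Single Node

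We first express the age through an *activation process*. At time $0$, all nodes are inactive. A node is *hit* when the source transmits to it. It *hears* a neighbor when that neighbor transmits to it while active. A node becomes permanently active once it has been hit or has heard $k$ distinct neighbors. Let $\tau_j$ be the activation time of $j$.

**Lemma 1.** *We have $v_j=\mathbb E[\tau_j]$ and $1\le v_j\le n$. For every $t>0$,*
$$
t\,\mathbb P(\tau_j>t)\le v_j\le \frac{t}{\mathbb P(\tau_j\le t)}. \tag{2}
$$

**Proof:** Run (1) with the source sending the current time in place of its version, and let $U_j(t)$ be the value at $j$. Order statistics commute with nondecreasing maps, so $N_j(t)=N_0(U_j(t))$. Since $N_0$ is independent of $U_j$, the expected age at time $t$ is $\mathbb E[t-U_j(t)]$. For $0<w<t$, we have $U_j(t)>t-w$ exactly when $j$ is active at time $t$ in the activation process started at time $t-w$. Hence the expected age is $\mathbb E[\min\{\tau_j,t\}]$, which tends to $\mathbb E[\tau_j]$.

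The time $\tau_j$ lies between the first hit in the network and the first hit of $j$, so $1\le v_j\le n$. The left side of (2) is Markov's inequality. Ignoring transmissions can only delay activations. Disjoint intervals of length $t$ therefore give independent attempts to activate $j$, which proves the right side. ∎

By Lemma 1, bounded values of $n$ affect only the constants, so we take $n$ large. We use two binomial estimates, for integers $1\le\ell\le N$:
$$
\mathbb P(\mathrm{Bin}(N,p)\ge\ell)\ge\big(\tfrac14\min\{1,Np/\ell\}\big)^{\ell}, \tag{3}
$$
$$
\mathbb P(\mathrm{Bin}(N,p)<4\ell)\le e^{-\ell}\quad\text{if }Np\ge8\ell. \tag{4}
$$
For (3), form $\ell$ disjoint groups of at least $N/(2\ell)$ trials, require a success in each, and use $1-e^{-z}\ge\min\{1,z\}/2$. Estimate (4) follows from the Chernoff bound.

A set $S$ *covers* a set $B$ if every node of $S$ is adjacent to every node of $B$ other than itself. The set $B$ is *lit* if at least half of its nodes are active. Let $\gamma=(4k)^{-k}$.

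**Lemma 2.** *Suppose that, at a stopping time, a set $S$ of $a\ge k$ active nodes covers $B$.*

*(i) Each node of $B\setminus S$ hears $k$ nodes of $S$ within time $w$ with probability at least $\gamma\min\{1,aw/d\}^k$.*

*(ii) A given node of $B$ is active after expected time at most $2k^2d/a$, and $B$ is lit after expected time at most $4k^2d/a$.*

**Proof:** Form $k$ disjoint groups of at least $a/(2k)$ nodes of $S$. Each group transmits to a given node of $B\setminus S$ at rate at least $a/(2kd)$, and one transmission from each group suffices. This gives (i) and the first part of (ii). The time until $B$ is lit is at most twice the average remaining activation time over $B$. ∎

Different receivers use different Poisson processes. Hence the events in (i) are conditionally independent across receivers, even if each receiver has its own set $S$.

For lower bounds, we trace activations backwards. A node activated by a hit is a *seed*. Any other active node has $k$ *parents*, the first $k$ neighbors that it heard. The *ancestry* of a node consists of the node, its parents, their parents, and so on. Let $\mathcal B_t$ be the set of nodes within graph distance $8t$ of $j$. We need three facts.

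- **(A1)** The ancestry of a non-seed contains a node whose $k$ parents are all seeds. Its earliest non-seed is such a node.
- **(A2)** Let $h\ge1$. If the ancestry of $j$ has more than $kh+1$ nodes, then some node in it has an ancestry of size in $(h,kh+1]$. To find one, move repeatedly to the parent with the largest ancestry.
- **(A3)** For $t\ge1$, the probability that $\tau_j\le t$ and the ancestry of $j$ leaves $\mathcal B_t$ is less than $0.01$. Indeed, this requires $\ell=\lfloor8t\rfloor+1$ time-ordered transmissions in $[0,t]$ along a path ending at $j$. The expected number of such sequences is at most $t^\ell/\ell!\le(e/8)^8$.

**Lemma 3.** *Consider a node $j$ of a $d$-regular network, and let $g>0$. Suppose that*
$$
\frac{|\mathcal B_t|}{d}\Big(\frac{dt}{n}\Big)^k\le9\,(e+d/g)^{2k}\qquad\text{for all }1\le t\le d^\beta. \tag{5}
$$
*Then $v_j\gtrsim\Psi(d,g)$.*

**Proof:** Let $L=\log(e+d/g)$, $h=5kL$ and $t=c\Psi(d,g)$, where $c>0$ is small. If $t<1$, the claim follows from $v_j\ge1$, so assume $t\ge1$. Put $x=dt/n$ and $y=t^k/d^{k-1}$. Then $x^{k-1}y=(t/T)^{2k-1}\le c^{2k-1}$ and $L^{k-1}y\le c^k$. We choose $c\le0.1$, depending only on $k$, so that
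$$
\max\{x,kh+1\}^{k-1}\,y\le z:=e^{-8k}. \tag{6}
$$

Fix a node $u$ and an integer $2\le a\le kh+1$. Let $p_a(u)$ be the probability that $u$ is active at time $t$ with an ancestry of size $a$. Suppose that this ancestry has $r$ seeds and $b=a-r$ other nodes. Every node in it except $u$ is a parent, so $a-1\le kb$. Together with (A1), this gives
$$
k\le r\le(k-1)b+1,\qquad b\ge a/(2k). \tag{7}
$$

We count possible ancestries by labeling their nodes $1,\dots,a$, with $u$ labeled $1$. There are at most $\binom ab a^{kb}$ ways to choose the labels of the non-seeds and of their parents. The resulting pattern must be connected, so it has at most $d^{a-1}$ placements in the network. Each ancestry is counted $(a-1)!$ times. For it to occur, $r$ specified nodes must be hit and $kb$ specified directed links must transmit by time $t$. Summing over the values of $b$ allowed by (7),
$$
p_a(u)\le\sum_b\binom ab\frac{a^{kb}d^{a-1}}{(a-1)!}\Big(\frac tn\Big)^r\Big(\frac td\Big)^{kb}
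=\frac ad\cdot\frac{a^a}{a!}\sum_b\binom ab(a^{k-1}y)^b\Big(\frac xa\Big)^r .
$$
If $x\ge a$, the upper bound on $r$ gives $(a^{k-1}y)^b(x/a)^r\le(x^{k-1}y)^b\,x/a$. If $x<a$, the lower bound on $r$ gives $(x/a)^r\le(x/a)^k$. In both cases, (6) shows that $(a^{k-1}y)^b(x/a)^r\le z^b\min\{x,x^k\}$. Therefore
$$
p_a(u)\le a(2e)^az^{a/(2k)}\frac{\min\{x,x^k\}}{d}\le e^{-a}\,\frac{\min\{x,x^k\}}{d}. \tag{8}
$$

If $\tau_j\le t$, then $j$ is a seed, or its ancestry has between $2$ and $kh+1$ nodes, or (A2) applies. Using (A3), (8), (5) and $x/d=t/n\le c$,
$$
\mathbb P(\tau_j\le t)\le\frac{2t}{n}+0.01+2e^{-h}\frac{|\mathcal B_t|}{d}x^k\le2c+0.01+18e^{-3kL}<\frac12 .
$$
The lemma follows from (2). ∎

Next, we give two ways in which the active set grows. In the first, it grows in all neighborhoods at once.

**Lemma 4.** *Consider a $d$-regular network and an integer $a_0\ge2k$. Suppose that each node has, with probability at least $1-\varepsilon$, at least $a_0$ active neighbors at time $t_0$. Then*
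$$
(1-4\varepsilon-8e^{-a_0})\,v_j\le t_0+O\big((d/a_0)^\beta\big). \tag{9}
$$
*In particular, $v_j\lesssim n/d+T$ in every $d$-regular network.*

**Proof:** For $i\ge0$, define
$$
a_i=4^ia_0,\quad \delta_i=2^{-i-1},\quad \theta_i=\frac{8a_i}{\gamma\delta_id},\quad w_i=\frac d{a_i}\theta_i^{1/k},\quad t_{i+1}=t_i+w_i .
$$
Then $w_i\lesssim(d/a_0)^\beta\,2^{-i(2k-3)/k}$, so $\sum_iw_i\lesssim(d/a_0)^\beta$. Let $I$ be the first index with $\theta_I>1$. Call a node *$i$-ready* if it has at least $a_i$ active neighbors at time $t_i$. Let $\varepsilon_i$ be the largest probability, over nodes, of not being $i$-ready.

Fix a node $u$ and $i<I$. By Markov's inequality, $u$ has fewer than $\delta_id$ neighbors that are $i$-ready with probability at most $\varepsilon_i/(1-\delta_i)$. Otherwise, by Lemma 2(i), its number of active neighbors at time $t_{i+1}$ dominates a binomial variable with mean at least $\delta_id\gamma\theta_i=8a_i$. By (4),
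$$
\varepsilon_{i+1}\le\frac{\varepsilon_i}{1-\delta_i}+e^{-a_i}.
$$
Since $\prod_i(1-\delta_i)>1/4$, we get $\varepsilon_I\le4\varepsilon+8e^{-a_0}$.

If $j$ is $I$-ready, its expected remaining time is at most $2k^2d/a_I\le2k^2w_I$. Otherwise, it is at most $v_j$, by restarting the process. Thus $v_j\le t_I+2k^2w_I+\varepsilon_Iv_j$, which gives (9).

For the last claim, take $a_0=2k+\lceil dT/n\rceil$. If $16a_0>d$, then $d=O(1)$ and the bound $v_j\le n$ suffices. Otherwise, take $t_0=16a_0n/d\lesssim n/d+T$. Each node is hit by time $t_0$ with probability at least $8a_0/d$, so (4) allows $\varepsilon=e^{-a_0}$. Now use (9), with $12e^{-a_0}<1/2$ and $(d/a_0)^\beta\le T$. ∎

In the second way, a single clique takes off from $k$ active nodes. The parameter $h$ below trades probability for speed.

**Lemma 5.** *Let $B$ be a clique of $s\ge2k$ nodes, and let $1\le h\le s$. Suppose that a set $S$ of $k$ active nodes covers $B$. Then, with probability at least $e^{-C_0h}$, transmissions from $S\cup B$ to $B$ light $B$ within time $O(ds^{-1/k}h^{-\beta})$. Here $C_0\ge1$ depends only on $k$.*

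**Proof:** We double the covering set in stages. Its size runs through $a=k,2k,4k,\dots$, and we run a stage whenever $a\le\gamma s/16$. A stage succeeds if at least $a$ nodes of $B$ outside the current set hear $k$ of its members. We then add $a$ of them to the set. There are at least $s/2\ge a$ candidates. Let
$$
w(a)=\frac da\Big(\frac{16a}{\gamma s}\Big)^{1/k}=\Theta(ds^{-1/k}a^{-\beta}).
$$

If $a\ge h$, the stage lasts $w(a)$. By Lemma 2(i), each candidate succeeds with probability at least $16a/s$. By (4), the stage succeeds with probability at least $1-e^{-a}$.

If $a<h$, the stage lasts $w(a)(a/h)^2$. Each candidate succeeds with probability at least $(16a/s)(a/h)^{2k}$. By (3), the stage succeeds with probability at least $\big((a/h)^{2k}/4\big)^a$.

The durations form two geometric sums, with total $O(ds^{-1/k}h^{-\beta})$. Over our doubling values of $a$, we have $\sum_{a<h}a\log(eh/a)=O(h)$. Hence all stages succeed with probability at least $e^{-O(h)}$.

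The final covering set has more than $\gamma s/16$ nodes. By Lemma 2(ii) and Markov's inequality, it lights $B$ within time $O(d/s)$ with probability at least $1/2$. Since $h\le s$, this time is within the claimed bound. ∎

We call disjoint cliques *blocks*. Two blocks are *joined* if all links between them are present.

**Lemma 6.** *Let $L\ge1$ and $t\ge\max\{1,(d/L)^\beta\}$. Suppose that the network contains $M$ blocks, each with at least $\max\{2k,L,d/200\}$ nodes. Suppose also that one block contains $j$, and that every block is within $O(t)$ hops of it through joined blocks. If*
$$
M\min\{1,dt/n\}^k\gtrsim e^{L/4}, \tag{10}
$$
*then $v_j\lesssim t$.*

**Proof:** By (3), a given block has $k$ nodes hit by time $t$ with probability $\gtrsim\min\{1,dt/n\}^k$. Apply Lemma 5 with $h=\max\{1,L/(4C_0)\}$. The block is then lit within further time $O(t)$ with probability $\gtrsim e^{-L/4}$. These attempts use disjoint sets of Poisson processes for different blocks. By (10), some attempt succeeds with probability $\gtrsim1$.

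By Lemma 2(ii), a lit block lights a joined block in expected time $O(1)$. Hence $j$ is active after further expected time $O(t)$. Markov's inequality and (2) complete the proof. ∎

To check (10), we use the following elementary bound, valid for $\xi>0$ and $p\ge1$:
$$
\max\{1,\ \xi^pL^{-k}\}\gtrsim e^{L/4}\qquad\text{when }L=\log(e+\xi). \tag{11}
$$

We can now determine the age on the ring.

**Theorem 1.** *Fix $k\ge2$. For every $k\le f\le(n-1)/2$, the version age of a node in the generalized ring under rule (1) is*
$$
v_1=\Theta\left(\Big(\frac nf\Big)^{\frac k{k+1}}+\min\left\{\Big(\frac{f}{\log(e+f/f_*)}\Big)^{\frac{k-1}k},\ n^{\frac{k-1}{2k-1}}\right\}\right). \tag{12}
$$

**Proof:** Let $d=2f$, $m=n/d$ and $L=\log(e+d/f_*)$. We must show that $v_j=\Theta(m^{k/(k+1)}+\Psi(d,f_*))$ for a node $j$. We prove the lower bound first, and then the upper bound in three ranges.

### A. Lower Bound

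For $t\ge1$, we have $|\mathcal B_t|\le9td$. Each node belongs to at most $(2d)^{k-1}$ sets of $k$ nodes that have a common neighbor. By (A1) and (A3),
$$
\mathbb P(\tau_j\le t)\le\frac tn+0.01+9td(2d)^{k-1}\Big(\frac tn\Big)^k=\frac tn+0.01+O\Big(\frac{t^{k+1}}{m^k}\Big).
$$
Take $t$ to be a small constant times $m^{k/(k+1)}$. Then (2), or $v_j\ge1$ if $t<1$, gives $v_j\gtrsim m^{k/(k+1)}$.

For $1\le t\le d^\beta$, the left side of (5) is at most
$$
9t^{k+1}(d/n)^k\le9(d/f_*)^{(2k^2-1)/k}.
$$
So Lemma 3 applies with $g=f_*$, and $v_j\gtrsim\Psi(d,f_*)$.

### B. Range 1: $d<200k$

Let $t=n^{k/(k+1)}$. Choose $\lfloor t/k\rfloor$ disjoint runs of $k$ consecutive nodes within $t$ positions of $j$. All nodes of a given run are hit by time $t$ with probability at least $(t/(2n))^k=2^{-k}/t$. With probability $\gtrsim1$, this happens for some run. Since $f\ge k$, an active run covers the next node, and so advances one position in expected time $O(1)$. Markov's inequality and (2) give $v_j\lesssim t\lesssim m^{k/(k+1)}$.

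### C. Range 2: $d\ge200k$ and $(d/L)^\beta<T$

Here $d<Ln/T\le Ln^{2/3}$, so $m\ge n^{1/4}\gtrsim e^{L/4}$. Let
$$
t=m^{k/(k+1)}+(d/L)^\beta,\qquad s=\lfloor f/2\rfloor,\qquad M=\min\{\lceil t\rceil,\lfloor n/s\rfloor\}.
$$
Starting at $j$, take $M$ consecutive arcs of $s$ nodes as blocks. They are cliques, and consecutive blocks are joined. Also, $s\ge d/8\ge\max\{2k,L\}$ and $M\ge\min\{t,m\}$.

If $t\ge m$, the left side of (10) is at least $m$. If $t<m$, it is at least
$$
\frac{t^{k+1}}{m^k}\ge\max\big\{1,\ (d/f_*)^{(2k^2-1)/k}L^{-k}\big\},
$$
and (11) applies. In both cases, Lemma 6 gives $v_j\lesssim t$.

### D. Range 3: $(d/L)^\beta\ge T$

Here $d\ge n/T$. Lemma 4 gives $v_j\lesssim T=\Psi(d,f_*)$. ∎

## IV. Version Age in General Networks

We next find the best possible age at each degree. Define
$$
V(n,d)=\frac{n^{\beta}}d+n^{\beta/2}+\Psi(d,\sqrt n).
$$

**Theorem 2.** *Fix $k\ge2$, and let the nodes follow rule (1).*

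*(a) Every node of every $d$-regular network has $v_j\gtrsim V(n,d)$.*

*(b) For every even $d$ with $200k\le d\le n-1$, there is a $d$-regular network in which every node has $v_j\lesssim V(n,d)$.*

*(c) Suppose that the link rates $\lambda_{iu}$ are arbitrary fixed numbers, not necessarily symmetric, with $\sum_i\lambda_{iu}\le1$ for every receiver $u$. Then every node has $v_j\gtrsim n^{\beta/2}$.*

**Proof:** We prove the lower bounds and then construct the networks.

### A. Lower Bounds

Lemma 1 and (A1) hold for arbitrary link rates. By (A1), if $\tau_j\le t$, then $j$ was hit or some node received transmissions from $k$ hit nodes. Thus
$$
\mathbb P(\tau_j\le t)\le\frac tn+\sum_u\Big(\frac tn\sum_i\min\{1,\lambda_{iu}t\}\Big)^k .
$$
The inner sum is at most $t$, so $t=n^{\beta/2}/4$ makes the right side less than $1/2$. This proves (c).

In a $d$-regular network, the inner sum is also at most $d$. Taking $t=n^\beta/(4d)$ gives $v_j\gtrsim n^\beta/d$. Finally, since $|\mathcal B_t|\le n$, the left side of (5) is at most $(d/\sqrt n)^{2k-2}$ for $t\le d^\beta$. Lemma 3 gives $v_j\gtrsim\Psi(d,\sqrt n)$, which proves (a).

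### B. The Construction

Let $L=\log(e+d/\sqrt n)$ and $m=n/d$. If $(d/L)^\beta\ge T$, any $d$-regular network works, by Lemma 4. We may therefore assume that $\Psi(d,\sqrt n)=(d/L)^\beta$ and $d<Ln^{2/3}$. In particular, $m\ge n^{1/4}\gtrsim e^{L/4}$ and $n>9d$.

Every graph $G_0$ of maximum degree at most $d/2$ is contained in a $d$-regular graph on the same nodes. To see this, take a supergraph $G$ with maximum degree at most $d$ and as many links as possible. Its nodes of degree less than $d$ are pairwise adjacent, so there are at most $d$ of them. Hence $G$ has at least $(n-d)d/4>2d^2$ links outside $G_0$.

Suppose that $G$ is not $d$-regular. Since $d$ is even, there are two nodes $u,u'$ of degree less than $d$, or one node $u=u'$ of degree at most $d-2$. At most $2d^2$ links touch $u$, $u'$ or their neighbors, so some link $ww'$ outside $G_0$ touches none of them. Replacing it by $uw$ and $u'w'$ contradicts the choice of $G$.

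It remains to construct $G_0$, since additional links of rate $1/d$ can only speed up activation. Given an integer $s$ with $2k\le s\le d/100$, partition the nodes into $\lfloor n/s\rfloor$ cliques with between $s$ and $2s$ nodes each. Arrange these blocks as a balanced $\Delta$-ary tree, where $\Delta=\lfloor d/(16s)\rfloor\ge6$, and join adjacent blocks. The degrees are at most $2s(\Delta+2)\le d/4$. Any two blocks are $O(\log n/\log\Delta)$ hops apart.

### C. Range 1: $d\ge\sqrt n$

Take $s=\lfloor d/100\rfloor$ and $t=n^{\beta/2}+(d/L)^\beta$. There are at least $m$ blocks, all within $O(t)$ hops of each other. If $t\ge m$, then (10) holds. If $t<m$, its left side is at least
$$
\frac{t^k}{m^{k-1}}\ge\max\big\{1,\ (d/\sqrt n)^{2k-2}L^{-k}\big\},
$$
so (10) follows from (11). Lemma 6 gives $v_j\lesssim t\le V(n,d)$.

### D. Range 2: $d<\sqrt n$

In this range, we let each block collect confirmations from a larger set of nodes. Take
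$$
t=\frac{n^\beta}d+n^{\beta/2},\qquad s=\max\Big\{2k,\Big\lfloor\frac{(d/t)^k}{100}\Big\rfloor\Big\}=\Theta\big(1+(d/t)^k\big).
$$
Since $t^k\ge d^{k-1}$, we have $s\le d/100$.

Let $D=\lfloor d/8\rfloor$ and $R=\lfloor D/(2s)\rfloor\ge1$. By Bertrand's postulate, there is a prime $P\in[n/(2D),n/D]$, and $P\ge D$. Identify $DP$ of the nodes with $\{1,\dots,D\}\times\mathbb Z_P$. Consider the $M=PR$ *lines*
$$
\{(i,\ u+wi):1\le i\le D\},\qquad u\in\mathbb Z_P,\quad 1\le w\le R .
$$
Two lines share at most one node, and each node is on at most $R$ lines. Also, $M=\Theta(n/s)$ and $M\le n/(2s)$. Assign a different block to each line, and add links so that the line covers its block. This raises each degree by at most $2sR+D\le d/4$, and completes $G_0$.

Let $q=1-e^{-t/n}=\Theta(t/n)$, and note that $Dq\le1$. Let $Z$ count the lines with at least $k$ nodes hit by time $t$. By (3),
$$
\mathbb E Z\gtrsim M(Dq)^k\gtrsim\frac ns\Big(\frac{dt}n\Big)^k\gtrsim\min\Big\{n\Big(\frac{dt}n\Big)^k,\ \frac{t^{2k}}{n^{k-1}}\Big\}\ge1 .
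$$
Disjoint lines are independent. If two intersecting lines are both counted, then either each has $k$ hit nodes besides the common one, or the common node is hit and each has $k-1$ others. The latter event has probability at most $q(Dq)^{2k-2}$. There are at most $MDR$ ordered intersecting pairs, so
$$
\mathbb E Z^2\le\mathbb EZ+(\mathbb EZ)^2+\frac{(M(Dq)^k)^2}{PDq}\lesssim(\mathbb EZ)^2,
$$
where we used $PDq\gtrsim t\ge1$. Hence $\mathbb P(Z\ge1)\ge(\mathbb EZ)^2/\mathbb EZ^2\gtrsim1$.

If $Z\ge1$, some block is covered by $k$ active nodes. By Lemma 5 with $h=1$, it is lit within time $O(ds^{-1/k})=O(t)$ with probability $\gtrsim1$. Each hop in the tree then takes expected time $O(d/s)=O(\Delta)$. Moreover,
$$
\Delta\lesssim\frac{d}{1+(d/t)^k}\le t .
$$
So $j$ is active after further expected time $O(\Delta\log n/\log\Delta)=O(t\log n/\log t)=O(t)$, because $t\ge n^{1/4}$. Markov's inequality and (2) give $v_j\lesssim t\le V(n,d)$. ∎

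At large degrees, the geometry does not affect even the leading constant. Let $\kappa_k$ be the finite blow-up time of
$$
\varphi'(\sigma)=\sigma+\frac{\varphi(\sigma)^k}{k!},\qquad\varphi(0)=0. \tag{13}
$$

**Theorem 3.** *Fix $k\ge2$. Under rule (1), every node of every $d$-regular network has $v_j\lesssim n/d+T$. If $d=\omega(n^{k/(2k-1)}\log n)$, then, uniformly over $d$-regular networks and their nodes,*
$$
v_j=(\kappa_k+o(1))\,n^{\frac{k-1}{2k-1}} .
$$

**Proof:** The first claim is in Lemma 4. For the second, let $x=dT/n$, so that $x/\log n\to\infty$.

Let $A_u(t)$ be the number of active neighbors of $u$. Let $H_u(t)$ be the number that $u$ has heard, capped at $k$. While $H_u<k$, it jumps at rate $(A_u-H_u)/d$. We can therefore construct the process from the hits and from independent unit-rate Poisson processes, one for each $u$, run on the clocks $\int_0^t(A_u-H_u)/d$. Let $\Gamma_u$ be the $k$th point of the process of $u$, and define
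$$
\varphi_u(\sigma)=\frac1x\int_0^\sigma\big(A_u(wT)-H_u(wT)\big)\,dw .
$$
Let $E_u(\sigma,\psi)$ be the event that $u$ is hit by time $\sigma T$ or $\Gamma_u\le\psi T^2/n$. Node $u$ is active at time $\sigma T$ exactly when $E_u(\sigma,\varphi_u(\sigma))$ holds.

For fixed $\sigma$ and $\psi$, the events $E_u(\sigma,\psi)$ are independent over $u$. Since $T^2/n\to0$ and $(T^2/n)^k=T/n$, each has probability $(T/n)(\sigma+\psi^k/k!+o(1))$.

Fix $0<\sigma_1<\kappa_k$, and let $K=\sigma_1+\varphi(\sigma_1)+1$. Apply the Chernoff bound on a fine finite grid of pairs $(\sigma,\psi)$, take a union bound over the nodes, and use monotonicity in $\sigma$ and $\psi$. With probability $1-o(1)$, every node has $x(\sigma+\psi^k/k!+o(1))$ neighbors $u$ that satisfy $E_u(\sigma,\psi)$, uniformly over $[0,K]^2$.

On this event, let $\eta(\sigma)=\max_u|\varphi_u(\sigma)-\varphi(\sigma)|$. As long as $\eta\le1$ and $\sigma\le\sigma_1$, the number $A_u(\sigma T)$ lies between the counts for $\psi=\max\{0,\varphi-\eta\}$ and $\psi=\varphi+\eta$. Hence
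$$
\big|A_u(\sigma T)/x-\varphi'(\sigma)\big|\le K^{k-1}\eta(\sigma)+o(1). \tag{14}
$$
Since $H_u/x\le k/x=o(1)$, integration and Gronwall's inequality give $\eta=o(1)$ on all of $[0,\sigma_1]$. Thus
$$
\mathbb P(\tau_j\le\sigma_1T)\le\mathbb P(E_j(\sigma_1,K))+o(1)=o(1),
$$
and $v_j\ge(\sigma_1-o(1))T$.

By (14), Lemma 4 also applies with $t_0=\sigma_1T$, $a_0=\lceil x\varphi'(\sigma_1)/2\rceil$ and $\varepsilon=o(1)$. It gives
$$
(1-o(1))\,v_j\le\sigma_1T+O\big(T\varphi'(\sigma_1)^{-\beta}\big).
$$
Let $n\to\infty$ and then $\sigma_1\uparrow\kappa_k$. Since $\varphi'(\sigma_1)\to\infty$, the two bounds meet. ∎

Both terms in the first claim are needed. Disjoint cliques of size $d+1$ have age at least $n/(d+1)$, and the fully-connected network has age $\Theta(T)$.

## V. Special Cases

### A. Fully-Connected Network

Theorem 3 gives $v_1=(\kappa_k+o(1))n^{(k-1)/(2k-1)}$. For $k=2$, the substitution $\varphi=-2w'/w$ turns (13) into $w''+\sigma w/2=0$, with $w(0)=1$ and $w'(0)=0$. The first zero of $w$ is $\kappa_2\approx2.50$. Up to a constant factor, no regular network of degree at least $n^{k/(2k-1)}$ is staler than the fully-connected one, even if it is disconnected.

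### B. Ring With a Fixed Number of Neighbors

If $f\ge k$ is fixed, the age has order $n^{k/(k+1)}$. By Theorem 2, the best network of a fixed even degree $d\ge200k$ has age of order $n^{(k-1)/k}$.

### C. Ring With the Best Number of Neighbors

The expression in (12) has its least order exactly when $f=\Theta(f_*)$. There,
$$
v_1=\Theta\big(n^{\frac{k(k-1)}{2k^2-1}}\big).
$$
For every $k\ge2$, this is polynomially smaller than the age of the fully-connected network.

### D. Ring With $f=n^\alpha$

If $k^2/(2k^2-1)<\alpha<1$, the logarithms in (12) and in $V(n,2f)$ both have order $\log n$. The ring is then order-optimal among regular networks of its degree. Table I lists all ranges for $k=2$. The constants here may depend on $\alpha$.

| Range of $\alpha$ | Generalized ring | Best $2f$-regular network |
|---|---|---|
| $0<\alpha\le1/4$ | $n^{2(1-\alpha)/3}$ | $n^{1/2-\alpha}$ |
| $1/4<\alpha\le1/2$ | $n^{2(1-\alpha)/3}$ | $n^{1/4}$ |
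| $1/2<\alpha\le4/7$ | $n^{2(1-\alpha)/3}$ | $\sqrt{n^\alpha/\log n}$ |
| $4/7<\alpha\le2/3$ | $\sqrt{n^\alpha/\log n}$ | $\sqrt{n^\alpha/\log n}$ |
| $2/3<\alpha<1$ | $n^{1/3}$ | $n^{1/3}$ |

*Table I. Order of the version age with two confirmations.*

### E. Dense Local Links in the Plane

On a $\sqrt n\times\sqrt n$ torus, link each node to all others in the square of side $2\rho+1\le\sqrt n$ centered at it. Suppose that $d=(2\rho+1)^2-1\ge\sqrt n$. Squares of side $\lfloor\rho/2\rfloor$ give at least $n/d$ blocks, all within $O(\sqrt{n/d})=O(n^{1/4})$ hops of each other. The argument of Section IV-C applies to them, and Lemma 4 covers the case $\Psi(d,\sqrt n)=T$. Hence the age is $\Theta(V(n,d))$. For $d=\Theta(\sqrt n)$, this purely local network attains the order $n^{(k-1)/(2k)}$ of Theorem 2(c).

## VI. Observations and Remarks

**Remark 1.** Rule (1) tolerates lying nodes when updates are cumulative. Let version $i$ be the first $i$ entries of a log. Assume that the source is honest and that a receiver knows who sent each message. A node adopts the longest log that is a prefix of the latest reports of $k$ distinct neighbors, if that log is longer than its own. Without faults, this is (1).

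Now let faulty nodes send anything at any time, with each honest node having at most $k-1$ faulty neighbors. Among any $k$ reports, one is honest. By induction, every honest log is a prefix of the true log. Also, every honest node is at least as fresh as it would be if the faulty nodes were deleted.

On a ring with $f\ge2k-1$ and at least one honest node, this deletion leaves $n'\ge n/k$ nodes. They contain a generalized ring of range $f'=f-k+1\ge\max\{k,f/2\}$. The source and link rates are within a factor $k$ of the standard rates for $(n',f')$. Thus the upper bound in (12) holds for every honest node, whatever the faulty nodes do.

**Remark 2.** For $k=1$, [4] notes that the grid with four neighbors has age $O(n^{1/3})$, which its bound for the ring reaches only at $f=n^{1/3}$. For $k=2$, the comparison is reversed. The ring with four neighbors has age $\Theta(n^{2/3})$, while the wrap-around square grid has age $n^{1-o(1)}$.

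To prove this, take $h=\log n$ and $t=ne^{-10\sqrt h}$. An ancestry with $a\le3h$ nodes does not wrap around, so it spans at most $2a-2\sqrt a$ links [17]. Each non-seed uses two of these links, so there are at least $\sqrt a$ seeds. At most $16^a$ connected sets of size $a$ contain a given node. Hence a given node has an ancestry of size $a$ by time $t$ with probability at most
$$
32^a(t/n)^{\sqrt a}\le e^{-3\sqrt{ha}} .
$$
By (A2), $\mathbb P(\tau_j\le t)\le3he^{-3\sqrt h}+3hne^{-3h}=o(1)$, and Lemma 1 gives the claim. This slowness is the metastability effect of [13].

**Remark 3.** Our lower bounds concern rule (1), fixed gossip rates and a source that treats all nodes equally. They do not cover signed updates, rates that depend on the state of a node, or protocols that relay unconfirmed reports together with their paths [18].

## VII. Conclusion

We studied push gossip in which a version must be confirmed by a fixed number $k\ge2$ of neighbors. We found the order of the version age on all generalized rings with $f\ge k$, and the least order among regular networks of each even degree $d\ge200k$. On the ring, the best range is $\Theta(n^{k^2/(2k^2-1)})$, and full connectivity is polynomially worse. Over all fixed rates with at most unit incoming rate per node, the least age is $\Theta(n^{(k-1)/(2k)})$. Dense local links on a two-dimensional torus attain it.
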